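# The Connectivity Threshold of $k$-Support Matrix Pursuit and Sparse Subspace Clustering on Random Data in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse self-representation is known to avoid links between different subspaces under suitable conditions. Whether it keeps each subspace in one piece is the graph connectivity problem, and counterexamples exist from dimension four on. We settle this problem for $N\to\infty$ noiseless samples, drawn independently with positive continuous densities from fixed subspaces of dimension at least three that meet pairwise only at the origin. First, the components of the sparse subspace clustering graph are exactly the subspaces, with probability tending to one. Second, we find the connectivity threshold of $k$-support matrix pursuit with penalty $\lambda$. Suppose that $\lambda N/k\to0$ and that $k/N$ has a finite limit $\kappa$ which is not a positive integer. Then a subspace of dimension $d$ is connected with probability tending to one if and only if $N(\lambda N/k)^{(d-1)(\lfloor\kappa\rfloor+1)}\to0$. When this quantity diverges, it is the order of the number of fragments.

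**Keywords:** $k$-support norm, sparse subspace clustering, graph connectivity, Poisson process.

## 1 Introduction

Let $X=[x_1,\dots,x_N]$ have unit columns lying in a union of subspaces. This paper concerns the program

$$\min_W\ \frac\lambda2\big(\|W\|_k^{sp}\big)^2+\frac12\|X-XW\|_F^2\quad\text{s.t. }\operatorname{diag}(W)=0, \tag{1}$$

where $\|W\|_k^{sp}$ is the $k$-support norm [1] of the vector of all entries of $W$. For $\lambda=0$ we read (1) as minimizing $\|W\|_k^{sp}$ subject to $X=XW$ and $\operatorname{diag}(W)=0$. The *affinity graph* joins $i$ and $j$ when $w_{ij}\ne0$ or $w_{ji}\ne0$.

With $k=1$ and $\lambda=0$, (1) is Sparse Subspace Clustering (SSC) [4]. For general $k$ it is the $k$-support matrix pursuit of Lai et al. [6] with a zero diagonal. Section 3 also treats their version with a free diagonal.

The components of the graph are the subspaces when no edge joins two subspaces and each subspace is connected. The first property is well understood [12,14]. Table 1 collects results on the second.

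**Table 1.** Guarantees against over-segmentation of a $d$-dimensional subspace.

| Method | Neighbors per sample | Guarantee |
|---|---|---|
| SSC, worst case [9] | $d$ | Connected for $d\le3$, can fail for $d\ge4$ |
| SSC followed by merging [13] | at most $d$ | Correct labels, graph may be disconnected |
| Thresholding, random data [5] | at least of order $\log N$ | Connected |
| Program (1), random data, fixed $d$, $k=O(N)$ (this paper) | $O(1)$ | Connected for $\lambda=0$, threshold in $\lambda$ |

For the $\ell_1$-norm, Nasihatkon and Hartley [9] raised the connectivity problem and found the counterexamples. Wang, Wang and Singh [13] bypassed it by merging components afterwards. To our knowledge, it has remained open whether random data give a connected graph in any fixed dimension $d\ge4$.

For denser graphs more is known. Heckel and Bölcskei [5] connect each subspace using logarithmically many nearest neighbors. For independent subspaces, the dense row-space projector gives the right components under a sampling condition; see [8] for a recent treatment.

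The elastic net [15] and the $k$-support norm [6] lie between these extremes, and they are motivated by the concern that $\ell_1$ solutions are too sparse. We determine when this concern is justified and how much a larger $k$ helps.

Under the sampling model of Section 2.1, our contributions are the following.

1) With an exact constraint, the graph is asymptotically connected on each subspace. This includes SSC in every fixed dimension $d\ge 3$.

2) With a vanishing penalty and $k/N\to\kappa$ not a positive integer, we find the exact threshold for over-segmentation. The effective penalty $\lambda N/k$ must be $o(N^{-1/((d-1)m)})$, where $m=\lfloor\kappa\rfloor+1$. Each additional unit of budget per column thus enlarges the admissible range by a power of $N$.

Our proof combines a maximum principle with ergodicity and local modification. This strategy comes from random walks in balanced environments on $\mathbb Z^d$ [2,3] and from Newman and Schulman [10]. Here inserting a point can destroy edges as well as create them, and tight clusters can trap the walk, so both steps need new arguments. The dual certificates follow [12], and our caps are analogues of the oracle regions of [15].

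## 2 Connectivity of $k$-Support Matrix Pursuit

### 2.1 Problem Definition and Main Result

Fix subspaces $S_1,\dots,S_L$ of dimensions $d_\ell\ge3$ with $S_\ell\cap S_{\ell'}=\{0\}$ for $\ell\neq\ell'$. They need not be independent. Each sample independently picks a subspace, with fixed positive probabilities, and is drawn from a fixed positive continuous density on its unit sphere. As $N\to\infty$ we assume

$$k/N\to\kappa\in[0,\infty),\qquad \mu:=\lambda N/k\to0. \tag{2}$$

Put

$$m=\max\{1,\lceil\kappa\rceil\},\qquad q=\lfloor\kappa\rfloor+1,\qquad \Lambda_\ell=N\mu^{(d_\ell-1)m}.$$

Then $m=q$ unless $\kappa$ is a positive integer. Constants $c,C>0$ may depend on the model and on $\kappa$. "With high probability" means with probability tending to one.

**Theorem 1.** *In this model and under (2), the following hold simultaneously for all minimizers of (1).*

*(a) With high probability, no edge joins two different subspaces.*

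*(b) If $\Lambda_\ell\to0$, in particular if $\lambda=0$, then with high probability the samples of $S_\ell$ form one component.*

*(c) Suppose that $\kappa$ is not a positive integer. If $\Lambda_\ell$ is bounded away from zero along a subsequence, then along it $S_\ell$ is split with probability bounded away from zero. If $\Lambda_\ell\to\infty$, the number of components in $S_\ell$ is at least $c\Lambda_\ell$ with high probability, and is $O(\Lambda_\ell)$ in probability.*

### 2.2 Caps, Closed Sets and the Poisson Limit

We first describe the minimizers. Consider a sequence, indexed by $N$, of zero-diagonal matrices $W$ with no entries between different subspaces. We call it a *$(\kappa,\mu)$-cap representation* if, for large $N$, each $i$ has a vector $\nu_i$ in its subspace and numbers $\tau_i>0$, $\mu_i\ge0$, $\theta_{ji}\in[0,1]$ such that

$$x_i=\sum_{j\ne i}w_{ji}x_j+\mu_i\nu_i,\qquad w_{ji}=\tau_i\theta_{ji}\langle\nu_i,x_j\rangle,\qquad \theta_{ji}=\begin{cases}1&\text{if }|\langle\nu_i,x_j\rangle|>1,\\0&\text{if }|\langle\nu_i,x_j\rangle|<1,\end{cases} \tag{3}$$

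and, uniformly in $i$,

$$1\le|\nu_i|\to1,\qquad 1/\tau_i\to\kappa,\qquad \mu/2\le\mu_i\le C\mu. \tag{4}$$

Up to sign, $x_i$ therefore uses every other sample in the interior of a small spherical cap, and none outside the cap.

Write $i\to j$ if $w_{ji}\neq0$. A set of vertices is *closed* if no arrow leaves it. Every component is closed. A *sink* is a minimal nonempty closed set, and distinct sinks are disjoint. The *descendants* of a vertex are the vertices reachable from it along arrows.

Fix one subspace, with unit sphere of dimension $n=d_\ell-1\ge2$. The typical spacing of its samples is $h=N^{-1/n}$. At this scale, (3) has a flat limit.

Let $t=\min\{1/\kappa,2\}$, let $\Pi\subset\mathbb R^n$ be locally finite, and let $x\in\Pi$. A *balanced representation* of $x$ consists of a closed ball $B$ and weights $p_y\in[0,t]$, $y\in\Pi\setminus\{x\}$, such that

$$\sum_yp_y=1,\qquad\sum_yp_yy=x,\qquad p_y=t\ \text{ for } y\in\operatorname{int}B,\qquad p_y=0\ \text{ for }y\notin B. \tag{5}$$

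Write $x\to y$ if $p_y>0$. For $t>1$, these are the barycentric coordinates of $x$ in the Delaunay triangulation of the remaining points [11].

**Justification.** Theorem 1 rests on five lemmas, which are proved in the supplementary material. We place the samples for different $N$ on one probability space, with a coupling that we are free to choose.

**Lemma 1.** *Under any coupling, almost surely, every sequence of minimizers of (1) is a $(\kappa,\mu)$-cap representation.*

The next lemma says that few closed sets can avoid a microscopic neighborhood of a prescribed point. Fix $z$ on the sphere.

**Lemma 2.** *For every sufficiently large power of two $R_0$, there is a nonnegative integer $J_N$, depending only on the samples, with*

$$\mathbb E J_N\le C/R_0+C(R_0)N\mu^{nm}$$

*and the following property. For any cap representation and all large $N$, at most $J_N$ disjoint nonempty closed sets in this subspace can lie at angle at least $R_0h$ from $\pm z$.*

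Two further lemmas connect this neighborhood.

**Lemma 3.** *Let $\Pi$ be a homogeneous Poisson process in $\mathbb R^n$, $n\ge2$. Almost surely, every point has a balanced representation, its weights are unique, and all points have a common descendant.*

**Lemma 4.** *There is a coupling under which the following holds almost surely. For every fixed $R_0$, every cap representation and all large $N$, the samples of this subspace within angle $R_0h$ of $\pm z$ have a common descendant.*

The last lemma supplies the obstruction.

**Lemma 5.** *There is a nonnegative integer $I_N$, depending only on the samples, with*

$$\mathbb EI_N\asymp N\mu^{nq},\qquad \mathbb EI_N^2\le\mathbb EI_N+(1+o(1))(\mathbb EI_N)^2,$$

*such that any cap representation has at least $I_N+1$ components in this subspace for all large $N$.*

*Proof of Theorem 1.* Lemma 1 gives (a).

If $\Lambda_\ell\to0$, then $J_N=0$ with probability at least $1-C/R_0-o(1)$. In that case every component in $S_\ell$ has a vertex within angle $R_0h$ of $\pm z$. By Lemma 4, with high probability these vertices lie in one component. Letting $R_0\to\infty$ gives (b).

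In (c) we have $m=q$. The lower bounds follow from Lemma 5, using $\mathbb P(I_N>0)\ge(\mathbb EI_N)^2/\mathbb EI_N^2$ and Chebyshev's inequality. For the upper bound, fix $R_0$. The number of components is at most $J_N$ plus the number of samples within angle $R_0h$ of $\pm z$. This sum has mean $O(1+\Lambda_\ell)$. ∎

## 3 Applications of the Connectivity Threshold

Throughout this section we use the sampling model of Section 2.1 and put $d=\min_\ell d_\ell$. We say that a program *segments exactly* if, with high probability, the components of every minimizer are the $L$ classes.

### 3.1 Subspace Segmentation and Semi-supervised Learning

Under exact segmentation, the class indicators span the kernel of the Laplacian of $(|W|+|W|^T)/2$, so this kernel determines the true partition. Moreover, a random walk on this graph stays in its class and eventually visits all of it. One label per class therefore determines all labels.

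**Corollary 1.** *SSC segments exactly. Its Lasso form, which minimizes $\mu\|W\|_1+\frac12\|X-XW\|_F^2$ over zero-diagonal $W$ with $0<\mu\to0$, segments exactly if and only if $\mu=o(N^{-1/(d-1)})$.*

*Proof.* The first claim is Theorem 1 with $k=1$ and $\lambda=0$.

For the second, solve the Lasso within each subspace and write the residual of $x_i$ as $\mu\nu_i$. Optimality gives $|\langle\nu_i,x_j\rangle|\le1$ for the other samples of that subspace, with $\langle\nu_i,x_j\rangle=\operatorname{sign}(w_{ji})$ on the support. The samples become dense, so $|\nu_i|\le1+o(1)$. The support is then nonempty, so $|\nu_i|\ge1$.

The angles between subspaces are positive, so $|\langle\nu_i,x_j\rangle|<1$ across subspaces. The solution is therefore globally optimal. All minimizers have the same residuals, and hence satisfy (3) and (4) with $\tau_i=N$ and $\kappa=0$. The proof of Theorem 1 uses nothing else about them. ∎

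For example, when $d=4$ the Lasso needs $\mu=o(N^{-1/3})$. Program (1) with $k\sim2.5N$ needs only $\mu=o(N^{-1/9})$.

### 3.2 Matrix Pursuit with a Free Diagonal

The program of [6] lets each sample represent itself. This costs exactly one unit of budget per column.

**Corollary 2.** *Remove the constraint $\operatorname{diag}(W)=0$ from (1), and assume (2) with $\kappa>1$. Then Theorem 1 holds with $m=\lceil\kappa\rceil-1$.*

The proof is in Section A of the supplementary material.

## 4 Conclusions and Future Work

On noiseless random data from fixed, pairwise disjoint subspaces, exact $\ell_1$ self-representation already yields the right components. In the regime (2), over-segmentation comes from the penalty, and the $k$-support budget sets the exponent at which it begins.

We have not treated noise, growing dimension, or $k/N\to\infty$, and the ergodic argument gives no rate of convergence. When $\kappa$ is a positive integer, a gap remains between the sufficient condition $N\mu^{nm}\to0$ and the necessary condition $N\mu^{nq}\to0$.

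# Supplementary Material

## A The Structure of the Minimizers

*Proof of Lemma 1.* Almost surely, the samples are in general position within each subspace. Also almost surely, for each $\varepsilon>0$ and all large $N$, every cap of radius $\varepsilon$ in each of the $L$ spheres contains at least $c_\varepsilon N$ samples. This follows from a finite net, Chernoff's bound and Borel–Cantelli.

**Optimality conditions.** The dual $\|U\|_*$ of the $k$-support norm is the Euclidean norm of the $k$ largest entries in absolute value [1]. Thus

$$\|U\|_*^2=\max\Big\{\sum_e\theta_eU_e^2:\ 0\le\theta_e\le1,\ \sum_e\theta_e=k\Big\}. \tag{6}$$

First solve (1) allowing only entries within subspaces. The Lagrangian is

$$\tfrac12(\|W\|_k^{sp})^2+\langle Y,X-XW\rangle-\tfrac\lambda2\|Y\|_F^2.$$

It has a saddle point $(W,Y)$ whose column $y_i$ lies in the subspace of $x_i$. With $U_{ji}=\langle x_j,y_i\rangle$ on the allowed entries, the saddle conditions are

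$$X-XW=\lambda Y,\qquad w_{ji}=\theta_{ji}U_{ji}\ \text{ for a maximizer $\theta$ in (6)}.$$

In particular, $\|W\|_k^{sp}=\|U\|_*$.

Each $y_i$ is nonzero, since $x_i\neq0$. By general position, $U$ has at least $cN^2>k$ nonzero entries. Hence its $k$th largest absolute entry $\tau$ is positive. We obtain (3) with $\nu_i=y_i/\tau$, $\tau_i=\tau$ and $\mu_i=\lambda\tau$. It remains to prove (4) and to remove the restriction on the entries.

**Upper bound on $\tau$.** The other samples of the subspace of $x_i$, with their negatives, have a convex hull containing the ball of radius $1/2$ in that subspace. So there is an allowed $W^0$ with $X=XW^0$ and column $\ell_1$-norms at most 2. Cauchy–Schwarz with the weights $\theta_e=|w^0_e|k/(2N+2k)$, which are at most one and sum to at most $k$, gives

$$k\tau^2\le(\|W\|_k^{sp})^2\le(\|W^0\|_k^{sp})^2\le4N(N+k)/k.$$

Therefore $\tau\le CN/k$ and $\lambda\tau\to0$.

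**Lower bound on $\tau$.** A column with $|\nu_i|\ge2$ has at least $cN$ entries with $\theta_{ji}=1$. Since $\sum_e\theta_e=k=O(N)$, there are $O(1)$ such columns. For each other column, (3) gives

$$1\le2\tau\sum_j\theta_{ji}+2\lambda\tau.$$

Summing yields $\tau k\ge N/3$ for large $N$. In particular, $\tau\ge c$.

**Proof of (4).** Put $a_i=\sum_j|w_{ji}|$. Taking the inner product of (3) with $\nu_i$ gives

$$|\nu_i|\ge\langle\nu_i,x_i\rangle\ge\tau\sum_j\theta_{ji}\langle\nu_i,x_j\rangle^2\ge a_i. \tag{7}$$

If $|\nu_i|\ge1+\varepsilon$, at least $c_\varepsilon N$ other samples satisfy $|\langle\nu_i,x_j\rangle|>|\nu_i|/(1+\varepsilon)$. Then (7) forces $\tau N\le C_\varepsilon$, which fails for large $N$. So $\max_i|\nu_i|\le1+o(1)$.

By (3), $a_i\ge1-\lambda\tau|\nu_i|$. Thus $a_i\to1$ uniformly. Every column is then nonzero, so $|\nu_i|\ge1$. Finally,

$$\sum_ia_i=\tau\sum_{i,j}\theta_{ji}|\langle\nu_i,x_j\rangle|=(1+o(1))\tau k.$$

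Hence $\tau k/N\to1$, which completes (4).

**Removing the restriction.** The angles between subspaces are positive and $|\nu_i|\to1$. So for large $N$, $|\langle x_j,y_i\rangle|<\tau$ whenever $x_i$ and $x_j$ lie in different subspaces. Thus $(W,Y)$ is a saddle point of the full program. Every other minimizer forms a saddle point with the same $Y$. It therefore vanishes between subspaces and satisfies (3) and (4). ∎

**Geometry of a cap representation.** Call the points $\pm x_j$ *signed samples*. The *neighbors* of $x_i$ are the points $\tilde x_j=\operatorname{sign}(w_{ji})x_j$ with $w_{ji}\neq0$, and their weights are $p_j=|w_{ji}|$. The neighbors of $-x_i$ are their negatives.

Let $C_i$ be the cap $\{x:\langle\nu_i,x\rangle\ge1\}$ in the sphere of $x_i$. Its angular radius $r_i$ satisfies $\cos r_i=1/|\nu_i|$, so $r_i\to0$ uniformly. Put $a_i=\sum_jp_j$ and $b_i=\langle\nu_i,x_i\rangle$. Inner products of (3) with $\nu_i$ and $x_i$ give

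$$b_i\ge a_i+\mu_i|\nu_i|^2,\qquad 1\le a_i+\mu_ib_i. \tag{8}$$

It follows that $a_i\to1$ and

$$(1+\mu_i)(b_i-1)\ge\mu_i\tan^2r_i. \tag{9}$$

For large $N$ we obtain three properties.

**(P1)** The cap $C_i$ contains $x_i$ and its neighbors, and every weight is at most $\tau_i|\nu_i|$. Every signed sample other than $x_i$ in the interior of $C_i$ has weight at least $\tau_i$. Since $a_i/\tau_i\to\kappa$, the interior contains at most $q$ signed samples, including $x_i$.

**(P2)** The angle $s$ from $x_i$ to the boundary of $C_i$ is at least $\mu_ir_i/2$. Indeed, $b_i-1=|\nu_i|(\cos(r_i-s)-\cos r_i)\le s\tan r_i$, and (9) applies.

**(P3)** With $D_i=\sum_jp_j|\tilde x_j-x_i|$ and $v_i=\sum_jp_j(\tilde x_j-x_i)$, we have

$$\sum_jp_j|\tilde x_j-x_i|^2\le2r_iD_i,\qquad |v_i|\le r_iD_i+2\mu_ir_i.$$

For the second bound, the component of $v_i$ along $x_i$ is $-\frac12\sum_jp_j|\tilde x_j-x_i|^2$. Its orthogonal component equals that of $-\mu_i\nu_i$, which has length at most $\mu_i\tan r_i$.

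*Proof of Corollary 2.* The proof of Lemma 1 is unchanged when diagonal entries are allowed, with $j=i$ included in the sums. We have $|w_{ii}|\le\tau|\nu_i|\to1/\kappa<1$, so $x_i$ has a neighbor other than itself. The second inequality in (8) is then strict, and hence $b_i>1$. Thus $w_{ii}=\tau b_i\to1/\kappa$.

Delete the diagonal and divide column $i$ by $1-w_{ii}$. The components do not change, and the result is a $(\kappa-1,\mu)$-cap representation with $\tau_i=\tau/(1-w_{ii})$ and $\mu_i=\lambda\tau/(1-w_{ii})$. The proof of Theorem 1 now applies. ∎

## B Closed Sets Approach a Prescribed Point

We begin with a deterministic maximum principle. A set of vertices is identified with its signed samples.

**Lemma 6.** *Take a cap representation with $N$ large, an integer $K\ge1$, and $0<50Kr\le\rho$. Let $x_0$ be a point of a closed set $A$ nearest to $z$, and suppose that its angle from $z$ is at least $\rho$. Let $u$ be the unit tangent at $x_0$ pointing towards $z$. Then one of the following occurs.*

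*(H) Some cap of radius $r$, centered within $21Kr$ of $x_0$, has at most $q$ signed samples in its interior.*

*(S) More than $K$ signed samples lie in the slab*

$$Q=\{x:\ |x-x_0|\le20Kr,\ \ |\langle u,x-x_0\rangle|\le200K^2r^2/\rho\}.$$

*(T) Some signed sample within $20Kr$ of $x_0$ has $m$ other signed samples within distance $C\mu\rho$ of it.*

*Proof.* Let $\vartheta\in[\rho,\pi/2]$ be the angle between $x_0$ and $z$, so that $z=x_0\cos\vartheta+u\sin\vartheta$. For $x\in A$ we have $\langle z,x\rangle\le\langle z,x_0\rangle$. Since $\tan\vartheta\ge\rho$, this gives

$$\rho\langle u,x-x_0\rangle\le\tfrac12|x-x_0|^2. \tag{10}$$

Assume that (H) and (S) fail, and let $x=\pm x_i$ maximize over $A$ the function

$$\Phi(x)=\rho\langle u,x-x_0\rangle-|x-x_0|^2+10r\sum_{y\in A\cap Q}|x-y|.$$

Since $\Phi(x)\ge\Phi(x_0)$ and $|A\cap Q|\le K$,

$$\rho\langle u,x-x_0\rangle\ge|x-x_0|^2-10Kr|x-x_0|\ge-25K^2r^2.$$

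Together with (10), this shows that $|x-x_0|\le20Kr$ and that $x\in Q$. So the sum defining $\Phi$ has a kink at the maximizer itself.

We have $r_i\le r$. Otherwise the cap of $x$ would contain a cap of radius $r$ containing $x$, and (P1) would give (H).

All neighbors of $x$ lie in $A$. Keep the term $y=x$ of $\Phi$ exactly, and bound the other distance terms below by their tangents at $x$. This gives

$$0\ge\sum_jp_j\big(\Phi(\tilde x_j)-\Phi(x)\big)\ge10rD_i-|\xi||v_i|-\sum_jp_j|\tilde x_j-x|^2,$$

where

$$\xi=\rho u-2(x-x_0)+10r\sum_{y\in A\cap Q,\ y\ne x}\frac{x-y}{|x-y|}.$$

Here $|\xi|\le\rho+50Kr\le2\rho\le4$. By (P3),

$$0\ge10rD_i-4rD_i-4\mu_i\rho r-2rD_i,$$

so $D_i\le\mu_i\rho$.

The $m-1$ nearest neighbors of $x$ have total weight at most $(m-1)\tau_i|\nu_i|$. This is zero if $m=1$, and otherwise tends to $(m-1)/\kappa<1$. The remaining neighbors thus carry weight at least $c$, and the $m$th nearest is within $D_i/c\le C\mu\rho$ of $x$. This is (T). ∎

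*Proof of Lemma 2.* Set

$$\eta=\frac1{2n+2},\qquad b=n(m+1)+1,\qquad K=2b+m+1.$$

For a power of two $R$ with $R_0\le R\le\pi/(2h)$, take $\rho=hR$ and $r=hR^\eta$. Then $50Kr\le\rho$ if $R_0$ is large.

Give each sample $x_0$ the sign that brings it nearer to $z$. Call it *irregular at $R$* if (H) or (S) holds, and *tight at $R$* if (T) holds. These events depend only on the samples.

Condition on $x_0$ and on any $m+1$ or fewer other samples. We bound (S) and (H) in turn.

- The slab has measure at most $Cr^{n+1}/\rho=CR^{-1/2}/N$. Event (S) requires at least $K-m-1=2b$ of the unconditioned samples to fall in it, which has probability at most $CR^{-b}$.
- Event (H) requires one of $O(1)$ fixed caps of radius $r/2$ to contain at most $q$ samples. This has probability at most $C\exp(-cR^{\eta n})$.

The conditional probability of being irregular at $R$ is therefore at most $CR^{-b}$.

Tightness at $R$ is witnessed by a tuple of at most $m+1$ samples other than $x_0$. The expected number of witnesses is at most $CR^n(\mu R)^{nm}$, whether or not $x_0$ belongs to the cluster.

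Let $J_N$ count the samples of the following three kinds.

1. Those that, for some $R$, are within angle $2hR$ of $z$ and irregular at $R$. Their expected number is at most $\sum_RCR^{n-b}\le C/R_0$.
2. Those that, for some $R$, are tight at $2R$ and irregular at $R$. Conditioning on a witness bounds their expected number by $\sum_RCN\mu^{nm}R^{n+nm-b}\le CN\mu^{nm}$.
3. Those that are tight at $R_0$. Their expected number is at most $C(R_0)N\mu^{nm}$.

This gives the bound on $\mathbb EJ_N$.

Now let $A$ be closed and at angle $\vartheta\ge R_0h$ from $z$, with nearest point $x_0$. Suppose that $x_0$ is not counted. Take the largest $R$ with $hR\le\vartheta$. Since $x_0$ is not of the first kind, Lemma 6 makes it tight at $R$. Since it is not of the second kind, Lemma 6 makes it tight at $R/2$, then at $R/4$, and so on down to $R_0$. So it is of the third kind, a contradiction.

Disjoint closed sets have distinct nearest points, which proves the lemma. ∎

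## C The Poisson Graph Has One Sink

*Proof of Lemma 3.* Almost surely, $\Pi$ has infinitely many points in every open cone, and its points on any sphere are affinely independent. Consequently, for each bounded set $E$,

$$\text{the balls meeting $E$ with at most $q$ interior points of $\Pi$ have bounded radii.} \tag{11}$$

Otherwise they would have a half-space with at most $q$ interior points as a limit. By (5), the ball of any balanced representation has at most $q$ interior points. So (11) bounds its radius, even after finitely many points are added to $\Pi$.

**Step 1: existence and uniqueness.** Minimize $\sum_yp_y|y-x|^2$ over $p_y\in[0,t]$ subject to

$$\Big(\sum_yp_y,\ \sum_yp_y(y-x)\Big)=(1,0).$$

Averaging over many vertex-disjoint simplices with $x$ in their interiors shows that every right-hand side near $(1,0)$ is attained at finite cost. A minimizer exists, because a bound on the cost controls the tails of both constraints.

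The convex value function is finite near $(1,0)$, so Lagrange multipliers exist. After completing the square, the minimizer minimizes $\sum_yp_y(|y-o|^2-s)$ over the box $0\le p_y\le t$, for some $o$ and $s$. At least two points have positive weight, so $s>0$. This is (5), with the ball of center $o$ and radius $\sqrt s$.

Conversely, any balanced representation minimizes this expression for its own ball. On the feasible set the expression differs from the cost by a constant. So the representation is optimal, and all optimal weights agree with it off its boundary sphere. Affine independence on that sphere gives uniqueness.

**Step 2: there are finitely many sinks.** The proof of Lemma 6 applies in $\mathbb R^n$, with $z=0$ and distances in place of angles. Inequality (10) follows from $|x|\ge|x_0|\ge\rho$. Now $v_i=0$, so no bound on $\xi$ is needed, and the last step gives the impossible inequality $D_i\le0$. Hence the nearest point of a closed set satisfies (H) or (S) whenever $50Kr\le\rho\le|x_0|$.

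Take $\rho=R$ and $r=R^\eta$. As in Section B, the expected number of points in $B(0,2R)$ that are irregular at $R$ is at most $CR^{n-b}$. By Borel–Cantelli over powers of two, there is almost surely one ball $B_0$ that meets every nonempty closed set.

Every nonempty closed set contains a sink. To see this, choose a nonempty closed subset with the fewest points in $B_0$, and take one such point $x$. Every nonempty closed subset of the descendants of $x$ contains $x$, so these descendants form a sink.

Since sinks are disjoint and meet $B_0$, their number is finite and positive. It is translation invariant, so by ergodicity it almost surely equals a constant $s_0$. It suffices to prove $s_0=1$.

By the multivariate Mecke formula [7], for every $M$, almost every $\Pi$ and Lebesgue-almost every $(y_1,\dots,y_M)$, the set $\Pi\cup\{y_1,\dots,y_M\}$ also has unique balanced weights and exactly $s_0$ sinks. Assuming $s_0\ge2$, we construct a nonempty open set of insertions that contradicts this.

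**Step 3: a thread between two sinks.** Suppose that $w=\sum_y\alpha_yy$ is a convex combination of points in a closed ball $B$ of center $o$ and radius $r$, each at distance at least $a$ from $w$. Then

$$r^2-|w-o|^2\ge\sum_y\alpha_y|y-w|^2\ge a^2,$$

and therefore

$$\operatorname{dist}(w,\partial B)\ge a^2/(2r). \tag{12}$$

Take $x$ and $x'$ in distinct sinks. Let $r_0$ be the bound in (11) for the 2-neighborhood of $[x,x']$. Let $a>0$ be the smallest distance from $x$ or $x'$ to another point of $\Pi$.

Since $n\ge2$, there is a segment that avoids $\Pi$ and whose endpoints are at distance less than $\min\{1,a^2/(2r_0)\}$ from $x$ and $x'$, respectively. Let $a_1>0$ be its distance from $\Pi$. Place $y_1,\dots,y_M$ along it in order, including the endpoints, with gaps less than $a_1^2/(2r_0)$. The enlarged set has two properties.

*(i) Every balanced representation of $x$ or $x'$ gives positive weight to an inserted point.*

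Otherwise, (12) puts the nearby endpoint in the interior of the ball, where its weight is $t$.

*(ii) For $j<M$, every balanced representation of $y_j$ gives positive weight to $y_{j+1}$.*

Suppose not, and let $B$ be the ball. Then $y_{j+1}\notin\operatorname{int}B$, whereas $y_j\in\operatorname{int}B$ by (12). Hence $y_{j+2},\dots,y_M$ lie outside $B$. So $y_j$ is an average of earlier inserted points and points of $\Pi$, and the latter must have positive total weight.

Let $w$ be the weighted mean of these points of $\Pi$. It balances the earlier inserted points, so it lies on the line of the segment, at or beyond $y_j$. It also lies in $B$, so $w\in[y_j,y_{j+1}]$. Now (12) gives

$$\operatorname{dist}(w,\partial B)\ge a_1^2/(2r_0)>|w-y_{j+1}|,$$

which contradicts $y_{j+1}\notin\operatorname{int}B$.

Both properties persist under small perturbations of $(y_1,\dots,y_M)$. Otherwise, take counterexamples with perturbations tending to zero. By (11), their balls and weights converge along a subsequence. The limit satisfies (5) and violates (i) or (ii).

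**Step 4: counting sinks.** Take such a perturbation with unique weights and $s_0$ sinks. By (ii), every sink containing an inserted point contains $y_M$, so there is at most one of these.

In any other sink, all representations are also balanced in $\Pi$, so they agree with the original ones. That sink is therefore a sink of $\Pi$. By (i), it contains neither $x$ nor $x'$.

The enlarged set thus has at most $1+(s_0-2)<s_0$ sinks. This contradiction proves $s_0=1$. ∎

## D From the Poisson Limit to the Sphere

For a point $z$ of the sphere, we use the rescaled stereographic chart

$$\psi_z(x)=\frac{2\,(x-\langle x,z\rangle z)}{h\,(1+\langle x,z\rangle)}\in\mathbb R^n.$$

It sends caps that avoid $-z$ to Euclidean balls. On bounded regions of the chart, angular distances are $(1+o(1))h$ times chart distances.

If the image of $C_i$ stays in a bounded region, then $r_i=O(h)$, and (P3) gives $|v_i|=o(h)$. Taylor expansion then yields

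$$\sum_jp_j\big(\psi_z(\tilde x_j)-\psi_z(x_i)\big)=o(1). \tag{13}$$

*Proof of Lemma 4.* The density is continuous and positive. So the images of the signed samples converge in distribution to a homogeneous Poisson process $\Pi$. By Skorokhod's representation theorem, we may couple them to converge almost surely on bounded sets.

Fix $x\in\Pi$ and follow the signed sample converging to it. Its cap has at most $q$ interior points by (P1). As in (11), its radius in the chart stays bounded. Every subsequence thus has a further subsequence along which its ball and weights converge.

We check that the limit is a balanced representation of $x$. The two equations in (5) follow from $a_i\to1$ and (13). If $\kappa>1/2$, then $\tau_i\to t$, and (P1) gives the remaining conditions. If $\kappa\le1/2$, then $\tau_i\ge2-o(1)$. In that case no other sample is interior, and the limiting weights are at most $1<t$.

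By uniqueness, the weights converge to those of $x$. Each arrow of the Poisson graph is therefore present for all large $N$.

By Lemma 3, finitely many arrows lead all points of $\Pi\cap B(0,R_0+1)$ to a common descendant. These arrows are eventually all present. ∎

## E Isolated Clusters

*Proof of Lemma 5.* We surround a tight cluster of $q+1$ samples by a layer that blocks incoming arrows.

**The layer.** Let $B\subset\mathbb R^n$ be a closed ball that meets $B(0,0.1)$ and is not contained in the open ball $B(0,2)$. It contains a point of norm 2, and a ball of radius $0.2$ whose center has norm at most $0.3$. By convexity, it contains a ball of radius $0.08$ centered on the unit sphere.

Since $n\ge2$, we can choose a finite subset $Z$ of the unit sphere with at least $q+1$ points within distance $0.04$ of every unit vector. Then choose $0<\varepsilon<0.01$ so small that each $B(\zeta,\varepsilon)$, $\zeta\in Z$, has positive distance from the convex hull of $B(0,\varepsilon)$ and the other such balls. Every ball $B$ as above contains at least $q+1$ of the balls $B(\zeta,\varepsilon)$ in its interior.

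Let $E_z$ be the event that, in the chart $\psi_z$, the window $B(0,2)$ contains exactly the following signed samples:

- one *layer point* in each $B(\zeta,\varepsilon)$;
- $q+1$ *cluster points* in $B(0,\varepsilon)$, forming a set of diameter at most $\mu/20$.

**Isolation.** Assume that $E_z$ holds and $N$ is large. Suppose that the cap of a signed sample $x$ contains a cluster point. By (P1) and the choice of $Z$, this cap lies inside the window.

The point $x$ cannot be a layer point. If it were, (13) would put it within $o(1)$ of the convex hull of the other points in the window, contrary to the choice of $\varepsilon$. So $x$ is a cluster point, and no arrow enters the cluster.

The cap of a cluster point also lies inside the window. If it contained a layer point, its angular radius would be at least $h/3$. By (P2), all points at angle less than $\mu h/12$ from that cluster point would be interior to the cap. These include all $q+1$ cluster points, contradicting (P1). So no arrow leaves the cluster either.

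**Counting.** Choose $\Theta(N)$ centers $z$ whose windows and antipodal windows are pairwise disjoint, and let $I_N=\sum_z\mathbf 1_{E_z}$.

Each window has probability mass $\Theta(1/N)$, and $E_z$ prescribes a fixed number of samples in it. Once one cluster point is placed, each of the other $q$ ranges over a region of chart volume of order $\mu^n$. The multinomial formula therefore gives, uniformly over distinct centers,

$$\mathbb P(E_z)\asymp\mu^{nq},\qquad \mathbb P(E_z\cap E_{z'})=(1+o(1))\,\mathbb P(E_z)\,\mathbb P(E_{z'}).$$

The two moment estimates follow. Each cluster contains at least one component, and the samples outside the clusters contain another. ∎
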